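# Gaussian chaos approximation of non-degenerate U-statistics: a Berry-Esseen bound with an exponentially small variance term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb S=\mathbb L+\mathbb T$ be a centred, square integrable statistic of fixed Hoeffding degree $k\ge2$, based on independent observations, where $\mathbb L$ is linear and has variance one. The known optimal bounds for the corrected normal approximation of $\mathbb S$ contain the variance $\gamma$ of $\mathbb T$. We compare $\mathbb S$ with the Gaussian polynomial that has the same kernels. In the resulting bound, $\gamma$ is replaced by $\exp\{-c\gamma^{-1/(k-1)}\}$ plus a truncated Lyapunov fraction of $\mathbb T$ which never exceeds $k\gamma$. The constants depend on $k$ only, and the bound is informative when $\gamma$ is small. Neither new term can be dropped, and the exponent $1/(k-1)$ is optimal. As a corollary we obtain corrected normal approximations of every order. The first of them gives the bounds of Alberink and Bentkus and of Jing, Liu, Wang and Zhou.

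*Key words and phrases:* U-statistics, Berry-Esseen bound, Gaussian chaos, invariance principle, asymptotic expansions.

*A.M.S. classification (2020):* 60F05, 62E20.

## 1 Introduction and results

Fix an integer $k\ge2$, and let the observations $X_1,\dots,X_n$ be independent. They need not be identically distributed or real-valued. We study statistics of the form

$$\mathbb S=\mathbb L+\mathbb T,\qquad \mathbb L=\sum_{j=1}^n\xi_j,\qquad \mathbb T=\sum_{m=1}^k\mathbb T_m,\qquad \mathbb T_m=\sum_{|K|=m}T_K. \tag{1}$$

Here $\xi_j$ is a centred function of $X_j$, and $\mathbb E\,\mathbb L^2=1$. For $K\subset\{1,\dots,n\}$, the kernel $T_K$ is a square integrable function of $(X_j)_{j\in K}$ whose integral in any one of these variables vanishes. Everything except $k$ may depend on $n$. Put

$$\gamma_m:=\mathbb E\,\mathbb T_m^2,\qquad \gamma:=\mathbb E\,\mathbb T^2=\gamma_1+\dots+\gamma_k .$$

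The letters $c,C$ denote positive constants depending only on $k$, and $A\ll B$ means $A\le CB$. In $A\ll_r B$ the constant may also depend on $r$.

The basic example is a standardized U-statistic of degree 2 of an i.i.d. sample,

$$\mathbb S=\frac1{s\sqrt n}\sum_{j=1}^n g(X_j)+\frac1{s(n-1)\sqrt n}\sum_{i<j}h(X_i,X_j),\qquad s^2=\mathbb E\,g^2>0, \tag{2}$$

where $g$ is centred and $h$ is symmetric and degenerate. With

$$\varepsilon:=\frac{\mathbb E|g|^3}{s^3\sqrt n},\qquad \delta:=\frac{\mathbb E\,h^2}{s^2n},\qquad \kappa:=\frac{\mathbb E\,g(X_1)g(X_2)h(X_1,X_2)}{s^3\sqrt n},$$

the main theorem of Alberink and Bentkus (2001) states that

$$\sup_x\big|\mathbb P(\mathbb S\le x)-\Phi(x)+\tfrac12\kappa\,\Phi'''(x)\big|\ll\varepsilon+\delta . \tag{3}$$

(Their correction is printed with the opposite sign. The sign in (3) agrees with the Fourier transform used in their proof.) For symmetric statistics (1) of i.i.d. samples, Jing, Liu, Wang and Zhou (2026) proved that

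$$\sup_x\Big|\mathbb P(\mathbb S\le x)-\Phi(x)-\sum_{m=1}^k(-1)^{m+1}\kappa_m\Phi^{(m+1)}(x)\Big|\ll\sum_{j=1}^n\mathbb E|\xi_j|^3+\gamma, \tag{4}$$

where $\kappa_m:=\sum_{|K|=m}\mathbb E\,T_K\prod_{j\in K}\xi_j$. They also showed that, for this approximation, the term $\gamma$ has the right order.

Our purpose is to remove the variance term by changing the approximation. What remains of it is a Lyapunov fraction and an exponentially small quantity.

We first describe the approximating law. For each $j$ choose a finite or infinite orthonormal sequence $Y_{j,1},Y_{j,2},\dots$ of centred functions of $X_j$, so large that $\xi_j$ can be expanded in it and every $T_K$ can be expanded in the products $\prod_{j\in K}Y_{j,i_j}$. In these expansions replace the $Y_{j,i}$ by independent standard normal variables $N_{j,i}$. The result,

$$\tilde{\mathbb S}=Z+\tilde{\mathbb T},\qquad Z\sim N(0,1),$$

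is called the *Gaussian counterpart* of $\mathbb S=\mathbb L+\mathbb T$. Its law does not depend on the sequences chosen.

Next let $\omega(x):=|x|^3/(1+|x|)$ and $D_j\mathbb T:=\sum_{K\ni j}T_K$, and introduce

$$\beta:=\sum_{j=1}^n\mathbb E\,\omega(\xi_j),\qquad \Lambda:=\sum_{j=1}^n\mathbb E\,\omega(D_j\mathbb T),\qquad \rho:=\max\big\{\gamma_1,\ \gamma_2,\ \gamma_3^{1/2},\dots,\gamma_k^{1/(k-1)}\big\}.$$

Since $\omega(x)\le\min\{x^2,|x|^3\}$, we have

$$\beta\le\sum_j\mathbb E|\xi_j|^3,\qquad \Lambda\le\min\Big\{k\gamma,\ \sum_j\mathbb E|D_j\mathbb T|^3\Big\},\qquad \rho\le\gamma^{1/(k-1)}\ \text{ if }\gamma\le1. \tag{5}$$

Write $\Delta(U,V):=\sup_x|\mathbb P(U\le x)-\mathbb P(V\le x)|$, and interpret $e^{-c/0}$ as $0$.

**Theorem 1.** *Every statistic of the form* (1) *satisfies*

$$\Delta(\mathbb S,\tilde{\mathbb S})\ll\beta+\Lambda+e^{-c/\rho}. \tag{6}$$

Only second moments are assumed, and there is no Cramér condition or condition on eigenvalues.

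The law of $\tilde{\mathbb S}$ can be expanded around $\Phi$ to any order. Let $\varphi=\Phi'$ and, for an integer $r\ge1$,

$$G_r(x):=\Phi(x)+\sum_{m=1}^{r-1}\frac{(-1)^m}{m!}\,\frac{d^{m-1}}{dx^{m-1}}\Big(\varphi(x)\,\mathbb E(\tilde{\mathbb T}^m\mid Z=x)\Big). \tag{7}$$

The conditional moments in (7) are polynomials in $x$.

**Corollary 2.** *For every statistic* (1) *and every $r\ge1$,*

$$\sup_x|\mathbb P(\mathbb S\le x)-G_r(x)|\ll_r\beta+\Lambda+\gamma^{r/2}.$$

*The function $G_2$ is the approximation in* (4).

By (5), the case $r=2$ contains (3) and (4).

For symmetric statistics, both the approximation and the bound can be written in terms of single kernels. Let $I_m$ be the multiple Wiener-Itô integral of order $m$ for an isonormal process over $L^2$ of the law of $X_1$, so that $\mathbb E\,I_m(f)^2=m!\,\mathbb E f^2$ for symmetric $f$.

**Corollary 3.** *Let the sample be i.i.d. with $n\ge k$. Assume that $\xi_j=\ell(X_j)/\sqrt n$ and that $T_K=h_{|K|}(X_j,\,j\in K)$ with symmetric $h_m$. Put*

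$$\mathbb Q:=I_1(\ell)+\sum_{m=1}^k\binom nm n^{-m/2}I_m(h_m),\qquad \Lambda_0:=n\sum_{m=1}^k\mathbb E\,\omega\Big(\tbinom{n-1}{m-1}^{1/2}h_m\Big).$$

*Then $\Lambda\ll\Lambda_0$ and $\Delta(\mathbb S,\mathbb Q)\ll\beta+\Lambda_0+e^{-c/\rho}$.*

Note that $\Lambda_0\ll n^{-1/2}\sum_m\gamma_m^{3/2}\,\mathbb E|h_m|^3/(\mathbb E\,h_m^2)^{3/2}$. Suppose that the standardized third absolute moments of $\ell$ and of the non-zero $h_m$ stay bounded. Then Corollary 3 gives the rate $n^{-1/2}$ as soon as $\rho\le c/\log n$, whereas (4) needs $\gamma=\mathcal O(n^{-1/2})$.

For the statistic (2), we have $\mathbb Q=I_1(g)/s+I_2(h)/(2s\sqrt n)$. Let $\mathcal H$ be the integral operator with kernel $h/(s\sqrt n)$, and define polynomials $\pi_m$ by the formal identity

$$\sum_{m\ge0}\tau^m\pi_m(z)=\exp\Big\{\sum_{m\ge1}\frac{\langle g,\mathcal H^mg\rangle}{2s^2}\,\tau^mz^{m+2}+\sum_{m\ge2}\frac{\operatorname{tr}\mathcal H^m}{2m}\,\tau^mz^m\Big\}. \tag{8}$$

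Put $G_r^\circ:=\sum_{m<r}\pi_m(-d/dx)\,\Phi$. For instance,

$$G_2^\circ=\Phi-\frac\kappa2\,\Phi''',\qquad G_3^\circ=G_2^\circ+\frac\delta4\,\Phi''+\frac{\|\mathcal Hg\|^2}{2s^2}\,\Phi^{(4)}+\frac{\kappa^2}8\,\Phi^{(6)} .$$

**Corollary 4.** *Let $\mathbb S$ be given by* (2), *with $\mathbb E\,h^2<\infty$, and let*

$$\delta_0:=\frac1{s^2n}\,\mathbb E\,h^2\min\Big\{1,\frac{|h|}{sn}\Big\}\le\min\Big\{\delta,\ \frac{\mathbb E|h|^3}{s^3n^2}\Big\}.$$

*Then, for every $r\ge1$,*

$$\Delta(\mathbb S,\mathbb Q)\ll\varepsilon+\delta_0+e^{-c/\delta},\qquad \sup_x|\mathbb P(\mathbb S\le x)-G_r^\circ(x)|\ll_r\varepsilon+\delta_0+\delta^{r/2}. \tag{9}$$

If the kernels and the law of $X_1$ do not depend on $n$, the quadratic part contributes a term of order $n^{-1}$ to (3). Its contribution to (9), with $r\ge4$, is $o(n^{-1})$ under the same assumptions, and $\mathcal O(n^{-2})$ if $\mathbb E|h|^3<\infty$. Alberink and Bentkus (2001) announced, without proof, improvements of $\delta$ under higher even moments, in particular the order $n^{-2}$ when $\mathbb E\,h^4<\infty$. Corollary 4 reaches this order with three moments. We do not prove their general announced formula.

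The normal approximation of U-statistics goes back to Hoeffding (1948). Bounds of order $n^{-1/2}$ were obtained by Callaert and Janssen (1978), van Zwet (1984), Friedrich (1989) and Chen and Shao (2007), among others. Bounds linear in the variance of the non-linear part begin with Alberink and Bentkus (2001, 2002). Bentkus, Jing and Zhou (2009) proved (4) with an additional factor $\log^2(3+1/\gamma)$ in the variance term, and Jing et al. (2026) removed that factor.

Gaussian counterparts come from the invariance principle of Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). That principle needs no restriction on $\rho$, but it yields only a small power of the Lyapunov fraction. In Huang, Austern and Orbanz (2024), for example, the power is $1/(3k+1)$ under third moments. Huang and Orbanz (2024) exhibit U-statistics of degree 2 for which the true rate is $n^{-1/12}$. For degree 2, Bentkus and Götze (1999) obtained an expansion with error $\mathcal O(n^{-1})$ when the quadratic part has at least nine non-zero eigenvalues. Theorem 1 shows that, for every fixed degree, a dominating linear part restores the first power of the Lyapunov fraction, up to the term $e^{-c/\rho}$.

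The proof does not truncate the kernels, since that would change $\tilde{\mathbb S}$. We insert instead a smooth cut-off built from all derivatives of $\mathbb T$, and interpolate between the sample and Gaussian variables. The third order error of the interpolation is a weighted characteristic function multiplied by $t^3$. We split the weight into pieces, each independent of a whole group of observations. That group gives decay in $t$ in two ways, through its Gaussian component and through resampling of a small random subset. Together these outweigh $t^3$.

Several ingredients are known. Conditioning outside a small block is the classical device of the papers on U-statistics cited above. The control of conditional characteristic functions by conditional variances appears in Alberink and Bentkus (2001) and Jing et al. (2026). Smooth cut-offs built from norms of derivatives were used for polynomial threshold functions by Kane (2011) and O'Donnell et al. (2021). For the interpolation see Röllin (2013). The moment comparisons are in the spirit of decoupling theory, see de la Peña and Giné (1999).

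None of the terms in (6) can be omitted. For $\beta$, take $\mathbb T=0$ and Rademacher summands. Examples 6 and 7 concern the exponential term and the exponents in $\rho$, and Example 8 concerns $\Lambda$.

**Notation.** We write $e\{x\}=e^{ix}$. The symbol $\|\cdot\|$ is the Euclidean (for tensors, Hilbert-Schmidt) norm, $\|\cdot\|_r$ is the $L^r$ norm, and $H_m$ is the monic Hermite polynomial. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$.

Both $\omega$ and $y\mapsto\omega(\sqrt y)$ are convex. Moreover $\min\{x^2,|x|^3\}\le2\omega(x)$ and $\omega(\lambda x)\le\max\{\lambda^2,|\lambda|^3\}\,\omega(x)$. Hence $\omega(x+y)\ll\omega(x)+\omega(y)$, and

$$\omega(\|U\|_2)\le\mathbb E\,\omega(U),\qquad\qquad \mathbb E\,\omega(U)\ll\omega(\|U\|_2)\quad\text{if }\ \|U\|_3\ll\|U\|_2 . \tag{10}$$

A *Gaussian polynomial* of degree at most $m$ is an $L^2$ limit of polynomials of degree at most $m$ in the underlying normal variables. Such a variable $P$, real or Euclidean-valued, satisfies the hypercontractive inequality

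$$\|P\|_r\le(r-1)^{m/2}\|P\|_2,\qquad r\ge2, \tag{11}$$

and so does a polynomial in Rademacher variables. See Janson (1997), Chapter 5, and de la Peña and Giné (1999), Chapter 3. Suppose that $P$ is a Gaussian polynomial of degree at most $m-1$, where $1\le m\le k$, and that $\mathbb E\|P\|^2\ll\gamma_m$. Markov's inequality and (11) with $r=c/\rho$ give, for any fixed $c'=c'(k)>0$,

$$\mathbb P(\|P\|>c')\ll e^{-c/\rho}. \tag{12}$$

For $m=1$ the left side simply vanishes when $\rho$ is small, and for $\rho$ bounded away from zero (12) is trivial.

## 2 Proof of the corollaries of Theorem 1

Let $Z$ be a standard normal element of a Gaussian space, and let $U$ be a Gaussian polynomial of degree at most $k$ on that space. Then $U=P(Z)$, where $P$ is a random polynomial of degree at most $k$ independent of $Z$. Put $U':=P'(Z)$. If $U$ lies in the $m$-th Wiener chaos, then $U'$ lies in the $(m-1)$-th, and $\mathbb E\,U'^2\le m\,\mathbb E\,U^2$. Define $G_r^U$ by (7) with $U$ in place of $\tilde{\mathbb T}$.

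**Lemma 5.** *For Gaussian polynomials $U,U_0,U_1$ of degree at most $k$,*

$$\sup_x|\mathbb P(Z+U\le x)-G_r^U(x)|\ll_r\|U\|_2^r, \tag{13}$$

$$\Delta(Z+U_0,Z+U_1)\ll\|U_1-U_0\|_2+\mathbb P(|U_0'|>\tfrac12)+\mathbb P(|U_1'|>\tfrac12). \tag{14}$$

**Proof of Lemma 5.** By conditioning, Jensen's inequality and (11), it suffices to treat non-random polynomials $P,P_0,P_1$.

For (13) let $\lambda=\|P(Z)\|_2>0$. The coefficients of $P$ are $\ll\lambda$, so the claim is trivial unless $\lambda$ is small. Put $R=\lambda^{-1/(2k)}$ and $\varphi_R(z)=\varphi(z)\chi(z^2/R^2)$. On $[-2R,2R]$ all derivatives of $P$ are $\ll\lambda^{1/2}$. Hence $b:=1+\tau P'\ge\frac12$ there, for $0\le\tau\le1$.

The function $I(\tau)=\int\varphi_R(z)\,\mathbb I\{z+\tau P(z)\le x\}\,dz$ is smooth, and for $m\ge1$

$$I^{(m)}(\tau)=\Big(-\frac{\partial}{\partial x}\Big)^m\int\varphi_RP^m\,\mathbb I\{z+\tau P\le x\}\,dz=(-1)^m\Big(\frac1b\frac d{dz}\Big)^{m-1}\frac{\varphi_RP^m}{b}.$$

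The last expression is evaluated at the root of $z+\tau P(z)=x$ in $[-2R,2R]$, and is zero if there is no such root. Thus $|I^{(r)}|\ll_r\lambda^r$. Taylor's formula at $\tau=0$ now gives (13) with $\varphi_R$ in place of $\varphi$. Returning to $\varphi$ costs $\ll_r e^{-R^2/10}\ll_r\lambda^r$.

For (14), the set where $|P_0'|\le\frac12$ and $|P_1'|\le\frac12$ is a union of at most $C$ intervals. Let $E$ be the part of one of them where $z+P_0(z)\le x<z+P_1(z)$. Both functions have slope at least $\frac12$ on the interval, so $|z-z'|\le2(P_1-P_0)(z)$ for all $z,z'\in E$. Consequently

$$\mathbb P(Z\in E)\le4\sup_z|P_1-P_0|(z)\,\varphi(z)\ll\|P_1(Z)-P_0(Z)\|_2 .$$

The same holds with $P_0$ and $P_1$ interchanged, and (14) follows. □

Below we use that the conditional expectation of a Wick product, given a Gaussian subspace, is the Wick product of the conditional expectations (Janson (1997), Chapter 4). A product of independent centred normal variables is its own Wick product.

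**Proof of Corollary 2.** By (5) we have $e^{-c/\rho}\ll_r\gamma^{r/2}$, so the bound follows from Theorem 1 and (13). The rule for Wick products gives $\mathbb E(\tilde{\mathbb T}\mid Z)=\sum_m\kappa_mH_m(Z)$. Since $H_m\varphi=(-1)^m\Phi^{(m+1)}$, the function $G_2$ is the one in (4). □

**Proof of Corollary 3.** Let $X'$ be an independent copy of the sample, and put

$$T_K^*:=\sum_{A\subset K}(-1)^{|A|}\,T_K(X_{K\setminus A},X_A').$$

Then $\mathbb E(T_K^*\mid X)=T_K$. Exchanging $X_j$ and $X_j'$ changes the sign of the $T_K^*$ with $j\in K$ and leaves the others unchanged. So we may multiply $T_K^*$ by $\prod_{j\in K}\epsilon_j$, with independent Rademacher signs $\epsilon_j$, without changing the joint law. Sum over the $b=\binom{n-1}{m-1}$ sets $K\ni1$ of size $m$. Jensen's inequality, then (10) and (11) for the signs, and then convexity of $\omega(\sqrt{\cdot}\,)$ give

$$\mathbb E\,\omega\Big(\sum T_K\Big)\le\mathbb E\,\omega\Big(\sum T_K^*\Big)\ll\mathbb E\,\omega\Big(\big(\textstyle\sum T_K^{*2}\big)^{1/2}\Big)\le\mathbb E\,\omega\big(b^{1/2}T^*_{\{1,\dots,m\}}\big)\ll\mathbb E\,\omega(b^{1/2}h_m).$$

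Summing over $m$ proves $\Lambda\ll\Lambda_0$.

For the second claim we may assume $\rho\le1$. Use the same orthonormal functions for all $j$, and realize the $I_m$ on the variables $N_i^*=n^{-1/2}\sum_jN_{j,i}$. The rule for Wick products shows that $Z=I_1(\ell)$ and $\mathbb Q=\mathbb E(\tilde{\mathbb S}\mid N^*)$. Therefore

$$\mathbb E(\tilde{\mathbb S}-\mathbb Q)^2=\sum_{m=1}^k\gamma_m\Big(1-\frac{n(n-1)\cdots(n-m+1)}{n^m}\Big)\ll\frac1n . \tag{15}$$

By (10), $\beta\ge n\,\omega(n^{-1/2})\ge\frac12n^{-1/2}$. The components of $\tilde{\mathbb T}$ and of $\mathbb Q-Z$ in the $m$-th chaos have variance at most $\gamma_m$. Hence (14) and (12) give $\Delta(\tilde{\mathbb S},\mathbb Q)\ll\beta+e^{-c/\rho}$, and Theorem 1 completes the proof. □

**Proof of Corollary 4.** Here $\beta\le\varepsilon$, $\rho\le\delta$ and $\Lambda_0\ll n\,\mathbb E\,\omega(h/(sn))\le\delta_0$, so Corollary 3 gives the first bound.

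Let $U=I_2(h)/(2s\sqrt n)$, so that $\mathbb E\,U^2=\delta/2$. By (13) it remains to check that $G_r^U=G_r^\circ$. The Fourier-Stieltjes transform of $G_r^U$ is the Taylor polynomial of degree $r-1$ of $\tau\mapsto\mathbb E\,e\{t(Z+\tau U)\}$, evaluated at $\tau=1$. Diagonalizing $\mathcal H$, write $Z=\sum a_iZ_i$ and $U=\frac12\sum\lambda_i(Z_i^2-1)$, where the $Z_i$ are independent and standard normal and the $\lambda_i$ are the eigenvalues, zero included. With $z=it$,

$$\log\mathbb E\,e^{z(Z+\tau U)}=\frac12\sum_i\Big(\frac{a_i^2z^2}{1-\tau\lambda_iz}-\log(1-\tau\lambda_iz)-\tau\lambda_iz\Big).$$

For small $\tau$ this equals $z^2/2$ plus the exponent in (8). □

## 3 Examples

**Example 6.** Consider the estimator $\binom n2^{-1}\sum_{i<j}X_iX_j$ of $\mu^2$, where the $X_j$ are i.i.d. with mean $\mu>0$ and variance $1$. This is Example 7 of Alberink and Bentkus (2001). Here $g(x)=\mu(x-\mu)$, $h(x,y)=(x-\mu)(y-\mu)$ and $\delta=1/(\mu^2n)$.

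Let $\mu$ depend on $n$ while $\mathbb E|X_1-\mu|^3$ stays bounded. Then $\delta_0=\mathcal O(\delta^{3/2}n^{-1/2})$. The bound (3) has order $n^{-1/2}$ only if $\mu^2$ is at least of order $n^{-1/2}$. The first bound in (9) has this order whenever $\mu^2\ge Cn^{-1}\log n$.

This range is exact up to the constant. For normal $X_j$, with sample variance $S_n^2$ independent of $Z=\sqrt n(\bar X-\mu)$, we have

$$\mathbb S=Z+\tfrac12\sqrt\delta\,(Z^2-S_n^2),\qquad \mathbb Q\overset{d}{=}Z+\tfrac12\sqrt\delta\,(Z^2-1).$$

Thus $\mathbb S$ falls below the minimum of $\mathbb Q$ exactly when $(Z+\delta^{-1/2})^2<S_n^2-1$. Since $\mathbb P(S_n^2-1>n^{-1/2})\ge c$,

$$\Delta(\mathbb S,\mathbb Q)\gg n^{-1/4}\varphi(\delta^{-1/2}+1)\gg n^{-1/4}e^{-1/\delta}.$$

So the rate $n^{-1/2}$ fails for $\mu^2\le\frac15n^{-1}\log n$.

**Example 7.** We show that the exponential term has the right form for every $k$. As in the lower bound of Huang, Austern and Orbanz (2024), we perturb a polynomial near a critical value. Let $X_0$ be a Rademacher variable and $X_1,\dots,X_n$ be standard normal. For large $R$ put $\lambda=R^{-(k-1)}$, $\mu=e^{-2R^2}$ and

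$$\mathbb L=\frac1{\sqrt n}\sum_{j=1}^nX_j,\qquad \mathbb T=\mu X_0-\frac{\lambda\,k!}{n^{k/2}}\sum_{1\le j_1<\dots<j_k\le n}X_{j_1}\cdots X_{j_k}.$$

As $n\to\infty$, we have $\beta+\Lambda\to\omega(\mu)\le\mu^3$ and $\rho\to(k!)^{1/(k-1)}R^{-2}$. By the computation in (15), $\mathbb S$ and $\tilde{\mathbb S}$ converge in law to $P(Z)+\mu X_0$ and $P(Z)+\mu Z'$. Here $P(z)=z-\lambda H_k(z)$, and $Z'$ is standard normal and independent of $Z$.

As $R\to\infty$, the coefficients of $P(Ry)/R$ tend to those of $y-y^k$. Hence, for large $R$, the maximum $P^*$ of $P$ on $[0,\infty)$ is attained at some $z_0\in[1,R-1]$, and $|P''|\le1$ on $[0,R]$. Also $|P'(z)|\ge1$ at every $z<0$ with $|P(z)-P^*|\le1$.

Compare the probabilities that the two limits exceed $P^*+\mu$. By the last remark, the contributions of $\{Z<0\}$ differ by $\mathcal O(\mu)$. The contribution of $\{Z\ge0\}$ is zero for the first limit. For the second it is at least

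$$\mathbb P(Z'>2)\,\mathbb P(|Z-z_0|\le\sqrt\mu)\gg\sqrt\mu\,e^{-R^2/2}=\mu^{3/4}.$$

So for large $R$, and then large $n$, we have $\Delta(\mathbb S,\tilde{\mathbb S})\gg\mu^{3/4}\ge e^{-C/\rho}$, while $\beta+\Lambda\le2\mu^3$. Therefore the constant $c$ in (6) cannot be replaced by a function of $\rho$ that tends to infinity as $\rho\to0$, and the exponent $1/(k-1)$ cannot be increased.

**Example 8.** Keep $\mathbb L$ from Example 7, and let $\mathbb T=\mu X_0\mathbb L$, where $X_0$ is a fixed bounded variable with mean $0$, variance $1$ and $\mathbb E X_0^3\ne0$. Then $\mathbb S$ and $\tilde{\mathbb S}$ are distributed as $Z(1+\mu X_0)$ and $Z(1+\mu Z')$. The function $y\mapsto\Phi(2/|y|)$ is smooth with bounded derivatives, and its third derivative at $1$ is $12\varphi(2)$. Hence

$$\mathbb P(\mathbb S\le2)-\mathbb P(\tilde{\mathbb S}\le2)=2\varphi(2)\,\mu^3\,\mathbb E X_0^3+\mathcal O(\mu^4).$$

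On the other hand $\Lambda=\mathcal O(\mu^3)$, $\rho=\mu^2$ and $\beta\ll n^{-1/2}$. If $\mu\downarrow0$ and $n\mu^6\to\infty$, the error has the exact order $\Lambda$, and the other two terms in (6) are negligible.

## 4 Proof of Theorem 1

We may assume that $\beta+\rho\le c_0$ for a small constant $c_0=c_0(k)$, since otherwise (6) is trivial. In particular $\gamma\le1$.

### 4.1 Reduction to polynomials and choice of groups

Choose the orthonormal sequences so that $\xi_j$ is a multiple of $Y_{j,1}$, and keep only their first $d$ members in the expansion of $\mathbb T$. This leaves $\beta$ unchanged and does not increase $\rho$. As $d\to\infty$, the resulting statistics and their counterparts converge in $L^2$, and their fractions $\Lambda$ converge because $|\omega'(x)|\le3|x|$. The distance $\Delta$ is lower semicontinuous under weak convergence. It therefore suffices to prove (6) for finite sequences, with constants independent of their lengths.

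So let $Y=(Y_1,\dots,Y_n)$ consist of independent centred random vectors with identity covariances. Let $N=(N_1,\dots,N_n)$ consist of standard normal vectors of the same dimensions, independent of each other and of $Y$. Then $\mathbb S=S(Y)$ and $\tilde{\mathbb S}=S(N)$, where

$$S=L+T,\qquad L(y)=\sum_j\langle a_j,y_j\rangle,\qquad \sigma_j:=\|a_j\|,\qquad \sum_j\sigma_j^2=1 .$$

Call a polynomial *multi-affine* if it has degree at most $k$ and is affine in each block $y_j$. The polynomial $T$ is of this kind. We shall interpolate along

$$W:=\sqrt{1-u}\;Y+\sqrt u\;N,\qquad 0\le u\le1 .$$

The *weight* of a set of indices is the sum of its $\sigma_j^2$. Call $j$ *regular* if $\mathbb E\,\omega(\xi_j)\le2\beta\sigma_j^2$. The regular indices have weight at least $\frac12$. By (10), they satisfy

$$\sigma_j\le4\beta,\qquad \mathbb E\,\omega(\langle a_j,W_j\rangle)\ll\mathbb E\,\omega(\xi_j)+\omega(\sigma_j)\ll\beta\sigma_j^2 . \tag{16}$$

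Put $q=3k+2$ and $v=1/(4q)$. Since $16\beta^2\le v$, we can partition $\{1,\dots,n\}$ into *groups* $J_1,\dots,J_q$ so that the regular indices of each group have weight at least $v$.

The *type* of a monomial is the list $\alpha$ of its degrees in the $q$ groups. Let $\nu\le(k+1)^q$ be the number of types of total degree between $1$ and $k$, and let $P^\alpha$ be the part of type $\alpha$ of a polynomial $P$. Then $T=\sum_\alpha T^\alpha$, and each $T^\alpha$ involves at most $k$ groups.

For a multi-affine $P$, let $D_AP$ be the sum of its monomials that contain every block $y_j$, $j\in A$. Let $\partial_BP$ be the tensor of its mixed derivatives in the blocks $y_j$, $j\in B$. Denoting by $[w_A]$ contraction with the vectors $w_j$, $j\in A$, we have

$$P(y+w)=\sum_K\partial_KP(y)[w_K],\qquad \partial_KP(y)[y_A]=\partial_{K\setminus A}D_AP(y)\quad(A\subset K).$$

Fix $y$, and let $V_j$ be independent centred vectors with $\operatorname{cov}V_j\le p\,(I+y_j\otimes y_j)$. Then the variables $\partial_KP(y)[V_K]$ are orthogonal. Taking the tensor product of the covariance inequalities gives

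$$\mathbb E\,\big\|\partial_KP(y)[V_K]\big\|^2\le p^{|K|}\sum_{A\subset K}\|\partial_{K\setminus A}D_AP(y)\|^2, \tag{17}$$

with equality if the covariances equal their bounds. This suggests the pointwise seminorm

$$[P]_J^2:=\sum\|\partial_BD_AP\|^2,$$

where the sum is over disjoint $A,B\subset J$ that are not both empty. We omit $J$ when $J=\{1,\dots,n\}$.

### 4.2 A smooth truncation

For each type $\alpha$, let $F^\alpha$ be the vector of all $\partial_BD_AT^\alpha$, with $A,B\subset\{1,\dots,n\}$ disjoint and not both empty. Put $F:=(F^\alpha)_\alpha$. At every point,

$$[T^\alpha]=\|F^\alpha\|,\qquad [F^\alpha]\le4^k\|F^\alpha\|. \tag{18}$$

Indeed, $\partial_{B'}D_{A'}\partial_BD_AT^\alpha$ vanishes if $A'\cup B'$ meets $B$, and otherwise equals $\partial_{B\cup B'}D_{(A\cup A')\setminus B'}T^\alpha$. A non-zero entry of $F^\alpha$ involves at most $k$ indices, so it arises from at most $16^k$ quadruples $(A,B,A',B')$.

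Set

$$C_1:=\nu+4^k,\qquad \theta:=\frac{\sqrt v}{12\,C_1},\qquad \psi_0(\zeta):=\chi(\|\zeta\|^2/\theta^2).$$

We measure derivatives of such functions by their norms as multilinear forms. The derivatives of $\psi_0$ of order at most $11$ are then $\ll1$, whatever the dimension. Define the sub-probability measures

$$\mu(\cdot):=\mathbb E\,\psi_0(F(Y))\,\mathbb I\{S(Y)\in\cdot\},\qquad \tilde\mu(\cdot):=\mathbb E\,\psi_0(F(N))\,\mathbb I\{S(N)\in\cdot\}.$$

**Lemma 9.** *We have $1-\tilde\mu(\mathbb R)\ll\Lambda+e^{-c/\rho}$.*

**Proof of Lemma 9.** We must bound $\mathbb P(\|F(N)\|>\theta/2)$. All polynomials are evaluated at $N$. Let $F_*$ consist of the entries of $F$ with $B\ne\emptyset$. Then

$$\|F\|^2=\|F_*\|^2+\sum_jU_j,\qquad U_j:=\sum_\alpha\ \sum_{A:\ \min A=j}(D_AT^\alpha)^2 .$$

Let $\mathbb E_j$ denote integration in $N_j$. Since $\mathbb E_j(D_AT^\alpha)^2=\|\partial_jD_{A\setminus\{j\}}T^\alpha\|^2$ for $j\in A$, we have $\sum_j\mathbb E_jU_j\le\|F_*\|^2$. Hence

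$$\|F\|^2\le2\|F_*\|^2+\Big|\sum_j(U_j-\mathbb E_jU_j)\Big| .$$

The part of $F_*$ coming from $\mathbb T_m$ has degree at most $m-1$ and second moment at most $3^m\gamma_m$. So (12) gives $\mathbb P(\|F_*\|>\theta/4)\ll e^{-c/\rho}$.

The Hoeffding components of $U_j-\mathbb E_jU_j$ are indexed by sets that contain $j$ and have at most $2k$ elements. Thus at most $2k$ values of $j$ contribute to any one component of the sum. Using also (11), the bound $\mathbb E\,U_j\le2^k\|D_j\mathbb T\|_2^2$, the fact that $\|D_j\mathbb T\|_2\le1$, and (10), we get

$$\mathbb E\Big(\sum_j(U_j-\mathbb E_jU_j)\Big)^2\le2k\sum_j\mathbb E\,U_j^2\ll\sum_j\|D_j\mathbb T\|_2^4\ll\Lambda .$$

Chebyshev's inequality at level $\theta^2/8$ finishes the proof. □

### 4.3 A moment inequality

Write $M:=(S,F)=M^0+\sum_\alpha M^\alpha$, where $M^0:=(L,0)$ and $M^\alpha:=(T^\alpha,F^\alpha)$. Here $F^\alpha$ is placed in its own block of coordinates of $F$, with zeros elsewhere.

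**Lemma 10.** *Fix $j$, and let $V$ be obtained from $W$ by replacing $W_j$ with $Y_j$. For every type $\alpha$, uniformly in $u$,*

$$\mathbb E\,\omega(\|D_jM^\alpha(V)\|)\ll\mathbb E\,\omega(D_j\mathbb T).$$

**Proof of Lemma 10.** Let $Y',Y''$ be independent copies of $Y$, and let $f$ be real and multi-affine. We first show that, for any numbers $|\lambda_{il}|\le2$,

$$\mathbb E\,\omega\Big(f\big((\lambda_{i1}Y_i+\lambda_{i2}Y_i'+\lambda_{i3}N_i)_{i\le n}\big)\Big)\ll\mathbb E\,\omega(f(Y)). \tag{19}$$

Given $Y$ and $Y'$, the argument of $\omega$ is a Gaussian polynomial, and its second moment does not change when $N$ is replaced by $Y''$. By (10) and (11), it is enough to prove (19) after this replacement.

Suppose first that all $\lambda_{il}\in[0,\frac13]$. Independently for each $i$, let $Y_i^*$ be $Y_i$, $Y_i'$ or $Y_i''$ with probabilities $\lambda_{i1},\lambda_{i2},\lambda_{i3}$, and a further independent copy otherwise. Then $Y^*$ is distributed as $Y$, and the argument of $\omega$ equals $\mathbb E(f(Y^*)\mid Y,Y',Y'')$. So Jensen's inequality applies.

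In general, replace $\lambda_{il}$ by $\frac16+\tau(\lambda_{il}-\frac16)$, which lies in $[0,\frac13]$ for $0\le\tau\le\frac1{20}$. The argument of $\omega$ becomes a polynomial in $\tau$ of degree at most $k$. Its value at $\tau=1$ is a fixed linear combination of its values at $k+1$ points of $[0,\frac1{20}]$. This proves (19).

Next, $f^\alpha(y)$ is a coefficient of the polynomial $(\tau_1,\dots,\tau_q)\mapsto f(\tau_1y_{J_1},\dots,\tau_qy_{J_q})$. It is therefore a fixed linear combination of the values of that polynomial on $\{0,1/k,\dots,1\}^q$. By (19),

$$\mathbb E\,\omega(f^\alpha(Y))\ll\mathbb E\,\omega(f(Y)). \tag{20}$$

Now take $f=(D_jT)^\alpha$. The entry $D_j\partial_BD_AT^\alpha$ of $D_jM^\alpha$ is zero if $j\in B$, and equals $\partial_BD_Af$ otherwise. Let $\epsilon_i$ be independent Rademacher signs. The equality case of (17), with $p=1$, gives

$$\|D_jM^\alpha(V)\|^2\le f(V)^2+[f](V)^2=\mathbb E\Big(f\big((V_i+\epsilon_iV_i+Y_i')_{i\le n}\big)^2\Bigm|V\Big).$$

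Apply the first inequality in (10) given $V$, then (19) given the signs, and finally (20) to $D_jT$. □

### 4.4 Decay of weighted characteristic functions

Let $J$ be one of the groups. Consider multi-affine polynomials $f$ and $\mathbf f$ in the blocks $(y_j)_{j\in J}$, with $f$ real and $\mathbf f$ vector-valued. Let $f_m$ be the homogeneous parts of $f$. We call $(f,\mathbf f)$ *admissible* if every coordinate of $\mathbf f$ is homogeneous and, at every point,

$$\sum_m[f_m]_J+[\mathbf f]_J\le C_1\|\mathbf f\|. \tag{21}$$

By (18), we obtain an admissible pair from $\big(\sum_\alpha T^\alpha,(F^\alpha)_\alpha\big)$ by fixing the blocks outside $J$ arbitrarily. This remains true *when different fixed values are used for different types $\alpha$*, because (18) holds for each type separately.

**Lemma 11.** *Let $(f,\mathbf f)$ be admissible. Let $\psi$ be a smooth complex function that vanishes for $\|\zeta\|\ge\theta$ and whose derivatives of orders $0,\dots,8$ are bounded by $1$. Put*

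$$\mathcal I:=\mathbb E\,\psi(\mathbf f(W_J))\;e\Big\{t\sum_{j\in J}\langle a_j,W_j\rangle+tf(W_J)\Big\}.$$

*Then $|\mathcal I|\ll(t^2u)^{-4}$ for all $t\ne0$ and $u>0$. Moreover, there is a constant $c_1=c_1(k)>0$ such that $|\mathcal I|\ll|t|^{-3/2}$ for $1\le|t|\le c_1/\beta$ and all $u$.*

**Proof of Lemma 11.** For the first bound, let $w=a_J/\|a_J\|$, and note that $\|a_J\|\ge\sqrt v$. Condition on $Y$ and on the component of $N_J$ orthogonal to $w$. What remains is an integral over a standard normal variable $z$, with $W_J=y+\sqrt u\,zw$ for a fixed $y$.

For a multi-affine $P$, the derivatives in the direction $w$ are $\partial_w^mP=m!\sum_{|B|=m}\partial_BP[w_B]$. By the Cauchy-Schwarz inequality, $\|\partial_w^mP\|\le m!\,[P]_J$ for $m\ge1$. So on the support of the amplitude $A(z):=\psi(\mathbf f)\varphi(z)$, (21) shows that all derivatives of $f$ and $\mathbf f$ in the direction $w$ are $\ll1$, and that $|\partial_wf|\le C_1\theta\le\frac12\sqrt v$.

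The $z$-derivative of the phase is thus $t\sqrt u\,b(z)$, where on this support $b\ge\frac12\sqrt v$ and $b$ has bounded derivatives. The first eight derivatives of $A$ are $\ll(1+|z|)^8\varphi(z)$. Each integration by parts replaces $A$ by $(A/b)'$ and gains a factor $(|t|\sqrt u)^{-1}$. Eight of them give the first bound.

For the second bound we may take $t\ge1$. Put $p=t^{-7/4}$. Independently for each $j\in J$, replace $W_j$ with probability $p$ by an independent copy $W_j'$. This preserves the law of $W_J$. So it suffices to bound the conditional expectation of the new integrand, given that the original vector is $W_J=y$, uniformly in $y$.

The new vector is $\bar y+V$, where

$$\bar y:=(1-p)y,\qquad V_j:=\iota_j(W_j'-y_j)+py_j,$$

and the $\iota_j$ are the indicators of replacement. The $V_j$ are independent and centred, with $\operatorname{cov}V_j\le p(I+y_j\otimes y_j)$. Write

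$$\mathbf f(\bar y+V)=\mathbf f(\bar y)+\mathbf R,\qquad f(\bar y+V)=f(\bar y)+\sum_{j\in J}\langle b_j,V_j\rangle+R,\qquad b_j:=\partial_jf(\bar y).$$

For homogeneous $P$, the tensor $\partial_KP(\bar y)$ is $\partial_KP(y)$ times a number in $[0,1]$. Hence (17) and (21) yield

$$\mathbb E\|\mathbf R\|^2\le pC_1^2\|\mathbf f(y)\|^2,\qquad \mathbb E R^2\le p^2C_1^2\|\mathbf f(y)\|^2,\qquad \sum_j\|b_j\|^2\le C_1^2\|\mathbf f(y)\|^2 . \tag{22}$$

Homogeneity also gives $\|\mathbf f(\bar y)-\mathbf f(y)\|\le kp\|\mathbf f(y)\|$.

If $\|\mathbf f(y)\|>2\theta$, the integrand vanishes unless $\|\mathbf f(\bar y+V)-\mathbf f(y)\|\ge\frac12\|\mathbf f(y)\|$. By Chebyshev's inequality this has probability $\ll p\le t^{-3/2}$, as required.

Suppose from now on that $\|\mathbf f(y)\|\le2\theta$. By Taylor's formula,

$$\psi(\mathbf f(\bar y)+\mathbf R)\,e\{tR\}=Q+\mathcal O(\|\mathbf R\|^2+t^2R^2),\qquad Q:=\psi(\mathbf f(\bar y))(1+itR)+\psi'(\mathbf f(\bar y))[\mathbf R].$$

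By (22), the remainder has expected modulus $\ll p+t^2p^2\ll t^{-3/2}$, and $\|Q\|_2\ll1$. It remains to estimate

$$\mathbb E\,Q\prod_{j\in J}e\{t\langle a_j+b_j,V_j\rangle\}. \tag{23}$$

Call $j\in J$ *good* if it is regular and $\|b_j\|\le\sigma_j/4$. By (22), the indices that violate the second condition have weight at most $64C_1^2\theta^2<v/2$. So the good indices have weight at least $v/2$.

For a real random variable $U$ with independent copy $U^*$, put

$$d(U):=\big(1-|\mathbb E\,e\{tU\}|^2\big)^{1/2}=2^{-1/2}\|e\{t(U-U^*)\}-1\|_2 .$$

The second expression shows that $d$ is even and subadditive, and that $d(U)\le t\|U\|_2$. The first shows that $d(U)$ is the standard deviation of $e\{tU\}$. Take $U=\langle a_j,W_j\rangle$ with $j$ good. Since $|e\{x\}-1-ix|^2\le8\omega(x)$, (16) gives

$$d(U)\ge t\sigma_j-\big(8t^3\,\mathbb E\,\omega(U)\big)^{1/2}\ge t\sigma_j\big(1-C\sqrt{t\beta}\,\big)\ge\tfrac34t\sigma_j,$$

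provided that $c_1$ is small. Hence $d(\langle a_j+b_j,W_j\rangle)\ge\frac12t\sigma_j$, and

$$|\mathbb E\,e\{t\langle a_j+b_j,V_j\rangle\}|\le1-p+p\,|\mathbb E\,e\{t\langle a_j+b_j,W_j\rangle\}|\le\exp\{-\tfrac18pt^2\sigma_j^2\}.$$

As $\sigma_j\le4c_0$ for good $j$, there are $k+1$ disjoint sets of good indices, each of weight at least $v/(4k+4)$. The polynomial $Q$ is multi-affine in $V$, so each of its monomials avoids one of these sets. Therefore $Q=Q_0+\dots+Q_k$ with orthogonal terms, where $Q_l$ does not depend on the variables of the $l$-th set. Integrating those variables first, we bound the modulus of (23) by

$$(k+1)\|Q\|_2\exp\{-cpt^2\}\ll\exp\{-ct^{1/4}\}\ll t^{-3/2}. \qquad\square$$

### 4.5 Comparison of the characteristic functions

**Lemma 12.** *If $\Psi$ is smooth and $\Psi,\Psi',\Psi'',\Psi'''$ are $\ll1$ in absolute value, then*

$$\Big|\int\Psi\,d(\mu-\tilde\mu)\Big|\ll\beta+\Lambda . \tag{24}$$

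*Moreover, for $|t|\le c_1/\beta$,*

$$\Big|\int e\{tx\}\,(\mu-\tilde\mu)(dx)\Big|\ll(\beta+\Lambda)(1+|t|)^{-1/8}. \tag{25}$$

**Proof of Lemma 12.** For $|t|\le1$, (25) is a case of (24). So we consider either $\Psi$ as in (24), or $\Psi(x)=e\{tx\}$ with $1\le|t|\le c_1/\beta$. Put $\Omega(x,\zeta):=\Psi(x)\psi_0(\zeta)$. The function $u\mapsto\mathbb E\,\Omega(M(W))$ is continuous on $[0,1]$, and its values at the endpoints are $\int\Psi\,d\mu$ and $\int\Psi\,d\tilde\mu$. On $(0,1)$ its derivative is $\frac12\sum_j\mathcal D_j$, where

$$\mathcal D_j:=\mathbb E\,\Omega'(M(W))\Big[\frac{\dot M(N_j)}{\sqrt u}-\frac{\dot M(Y_j)}{\sqrt{1-u}}\Big],\qquad \dot M(w):=\partial_jM(W)[w].$$

Differentiation under the expectation is allowed because $\Omega'$ is bounded and $M$ is multi-affine.

Fix $j$, and let $Y_j'$ be an independent copy of $Y_j$. Since $M$ is affine in $y_j$, we have $M(W)=M^\circ+\sqrt{1-u}\,\dot M(Y_j)$, where $M^\circ$ and the linear map $\dot M$ are jointly independent of $(Y_j,Y_j')$. For $w\in\{Y_j,Y_j'\}$ and $0\le\tau\le1$, put

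$$\mathcal R(\tau,w):=\mathbb E\,\big(\Omega''(M^\circ+\tau\dot M(Y_j))-\Omega''(M^\circ)\big)[\dot M(w),\dot M(w)].$$

Gaussian integration by parts turns the first term of $\mathcal D_j$ into $\mathbb E\,\Omega''(M(W))[\dot M(Y_j'),\dot M(Y_j')]$. In the second term, expand $\Omega'$ around $M^\circ$ and use $\mathbb E\,Y_j=0$. The quantity $\mathbb E\,\Omega''(M^\circ)[\dot M(w),\dot M(w)]$ is the same for both choices of $w$, and so

$$\mathcal D_j=\mathcal R(\sqrt{1-u},Y_j')-\int_0^1\mathcal R(\tau\sqrt{1-u},Y_j)\,d\tau .$$

Decompose $\dot M=\sum_\alpha\dot M^\alpha$, where $\alpha$ now runs through the symbol $0$ and the types, in some fixed order. By bilinearity and telescoping, $\mathcal R(\tau,w)$ is a sum of $(\nu+1)^3$ terms

$$\mathbb E\,\big(\Omega''(M^*+z_3)-\Omega''(M^*)\big)[z_1,z_2], \tag{26}$$

where

$$z_1=\dot M^{\alpha_1}(w),\quad z_2=\dot M^{\alpha_2}(w),\quad z_3=\tau\dot M^{\alpha_3}(Y_j),\quad M^*=M^\circ+\tau\sum_{\alpha<\alpha_3}\dot M^\alpha(Y_j).$$

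For a type $\alpha$, the vector $\dot M^\alpha(w)$ is distributed as $D_jM^\alpha(V)$ in Lemma 10, while $\|\dot M^0(w)\|$ is distributed as $|\xi_j|$. Hence

$$\mathbb E\,\|z_1\|\|z_2\|\min\{1,\|z_3\|\}\le2\sum_{l=1}^3\mathbb E\,\omega(\|z_l\|)\ll\mathbb E\,\omega(\xi_j)+\mathbb E\,\omega(D_j\mathbb T). \tag{27}$$

In the case of (24), both $\Omega''$ and $\Omega'''$ are $\ll1$. So (26) is bounded by a constant times (27). Summing over $j$ and integrating over $u$ proves (24).

Now let $\Psi(x)=e\{tx\}$. The types $\alpha_1,\alpha_2,\alpha_3$ involve at most $3k$ groups. Since $q=3k+2$, there is a group $J$ that does not contain $j$ and on which $z_1,z_2,z_3$ do not depend. Condition on $Y_j'$ and on all $Y_i,N_i$ with $i\notin J$. The $z_l$ then become constants.

For $0\le\tau'\le1$, the point $M^*+\tau'z_3$ is the sum of the $M^\alpha$, each evaluated at $W$ with $W_j$ replaced by $\sqrt u\,N_j+\tau_\alpha Y_j$ for some number $\tau_\alpha$. By the remark preceding Lemma 11, it has the form

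$$\Big(\text{const}+\sum_{i\in J}\langle a_i,W_i\rangle+f(W_J),\ \mathbf f(W_J)\Big)$$

with an admissible pair $(f,\mathbf f)$.

Both $\Omega''(x,\zeta)[z_1,z_2]$ and $\Omega'''(x,\zeta)[z_1,z_2,z_3]$ are constant multiples of functions $e\{tx\}\psi(\zeta)$ with $\psi$ as in Lemma 11. The multiples are $\ll t^2\|z_1\|\|z_2\|$ and $\ll|t|^3\|z_1\|\|z_2\|\|z_3\|$, respectively. If $\|z_3\|>1$, apply Lemma 11 to the two terms of (26) separately. If $\|z_3\|\le1$, write their difference as $\int_0^1\Omega'''(M^*+\tau'z_3)[z_1,z_2,z_3]\,d\tau'$ and apply it to the integrand. In either case the modulus of the conditional expectation is

$$\ll|t|^3\min\{|t|^{-3/2},(t^2u)^{-4}\}\;\|z_1\|\|z_2\|\min\{1,\|z_3\|\}.$$

Take expectations, use (27) and sum over $j$. Finally, splitting the integral at $u=|t|^{-13/8}$,

$$|t|^3\int_0^1\min\{|t|^{-3/2},(t^2u)^{-4}\}\,du\le\tfrac43\,|t|^{3-25/8}=\tfrac43\,|t|^{-1/8}.$$

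This proves (25). □

We can now finish the proof of Theorem 1. Put $\eta:=\beta+\Lambda+e^{-c/\rho}$. Lemma 9 and (24) with $\Psi=1$ give

$$1-\tilde\mu(\mathbb R)\ll\eta,\qquad 1-\mu(\mathbb R)\ll\eta . \tag{28}$$

The measures $\mu$ and $\tilde\mu$ are dominated by the laws of $\mathbb S$ and $\tilde{\mathbb S}$, so they differ from these laws by $\ll\eta$ in total variation. Let

$$G(x):=\tilde\mu((-\infty,x])+(1-\tilde\mu(\mathbb R))\,\Phi(x).$$

It suffices to compare the distribution function of $\mathbb S$ with $G$. Apply the first part of Lemma 11 with $u=1$, given the variables outside $J_1$. It shows that the Fourier transform of $\tilde\mu$ is $\ll\min\{1,t^{-8}\}$. Hence $G$ is a distribution function with density $\ll1$.

Let $\mathcal V_a$ be the distribution function with characteristic function $(1-|t|/a)_+$, and take $a=c_1/\beta\ge1$. We use the smoothing lemma in Feller (1971), Chapter XVI, Section 3, Lemma 1. It states that the uniform distance between a distribution function and $G$ is at most twice the distance between their convolutions with $\mathcal V_a$, plus $24\sup G'/(\pi a)$. Together with (28), this yields

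$$\Delta(\mathbb S,\tilde{\mathbb S})\ll\eta+\sup_x\Big|\int\mathcal V_a(x-y)\,(\mu-\tilde\mu)(dy)\Big| .$$

Write $\mathcal V_a=\mathcal V_1+(\mathcal V_a-\mathcal V_1)$. The function $\mathcal V_1$ and its derivatives are bounded, so by (24) it contributes $\ll\beta+\Lambda$. The difference of the two characteristic functions vanishes outside $[-a,a]$ and is at most $\min\{1,|t|\}$ in absolute value. By Fourier inversion and (25), the contribution of $\mathcal V_a-\mathcal V_1$ is therefore

$$\ll(\beta+\Lambda)\int_{-a}^a\min\{1,|t|^{-1}\}\,(1+|t|)^{-1/8}\,dt\ll\beta+\Lambda .$$

Thus $\Delta(\mathbb S,\tilde{\mathbb S})\ll\eta$, and Theorem 1 is proved. □
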